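# Joint Identification of Linear Dynamics and Uncertainty Sets: Near-Optimal Conformance in Polynomial Time by Overparametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformant identification encloses measured behaviors by a nominal model with uncertainty sets. For a given nominal model, the sets follow from a linear program. Optimizing the nominal dynamics as well is a nonconvex problem. We show that, for linear time-invariant models, it can be solved to arbitrary accuracy in expected polynomial time if additional states are allowed. From arbitrary input–output data, a short sequence of linear programs returns a stable trace-conformant model. Its conservatism is at most $1+\delta$ times that of every reachset-conformant model of order $n$ with spectral radius at most one, plus $\tau$ times the size of the raw outputs. Conservatism is the peak width of the output intervals or their running peak summed over time. The order per output is polynomial in $n$, $1/\delta$, $\log(1/\tau)$, and the logarithm of the number of samples. No assumption is made on the target system, excitation, noise, stability margin, or pole separation. For i.i.d. test cases, we derive a distribution-free coverage bound whose sample size is polylogarithmic in the horizon. The same algorithm approximates the global optimum of least-squares output-error identification over this model class.

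## I. Introduction

A property verified on a model holds for the real system only if the model accounts for the behaviors of that system. Conformance relations make this requirement precise [2]. A conformant model should also admit few spurious behaviors, since each of them can cause verification to fail. The underlying identification problem is therefore to find the least conservative conformant model.

Lützow, Kochenderfer, and Althoff [1] pose this problem and treat it for a fixed, possibly nonlinear nominal model. They scale the uncertainty sets by a linear program and bound the probability that an unseen trace is not covered. They name the fixed nominal model and the fixed set templates as the first limitation of their framework. This restriction matters: a small error in one resonance frequency can force uncertainty sets as large as the signal itself.

Releasing the nominal model is difficult even for linear dynamics. Optimizing the $n$ poles of a state-space model is nonconvex, and a joint grid search is exponential in $n$. Optimizing the entire impulse response is convex, but the number of parameters, which enters the coverage bound, then grows linearly with the horizon.

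This paper avoids both costs. Its contributions are as follows:

1. We prove a localization theorem for transfer functions with poles in the closed unit disk. It splits such a function approximately into terms that each have one repeated pole or conjugate pair. The splitting filters have small total gain, however the poles are clustered.
2. We use it to identify, in expected polynomial time, a trace-conformant model that is nearly as tight as every reachset-conformant linear model of order $n$ with spectral radius at most one. The identified model has a larger order, which is polynomial in $n$ and polylogarithmic in the horizon.
3. We derive coverage guarantees for i.i.d. test cases. We also show that a linear parametrization fixed before seeing the data needs a dimension proportional to the horizon.

Sec. II discusses related work, and Sec. III states the problem. Sec. IV presents the identification framework, Sec. V its generalization guarantees, and Sec. VI the comparison with fixed parametrizations. All proofs are in the Appendix.

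## II. Related Work

### A. Conformant Identification

Uncertainty sets for given dynamics can be identified by linear programming [1], [3], [4]. Unknown parameters or structures are handled by nonlinear or genetic programming [3], without a bound on the distance to the global optimum. With state measurements, piecewise affine dynamics can be fitted by mixed-integer programming before the disturbance sets are computed [5].

In contrast, our method needs only inputs and outputs and has a global guarantee in expected polynomial time. Unlike [1], [3], [5], it concerns linear models.

### B. Output-Error Identification

The simulation error of a linear model can have spurious local minima [6]. Gradient descent succeeds for random inputs under a sector condition on the characteristic polynomial, and additional states enlarge the class for which it does [7]. Moment methods learn marginally stable systems from independent inputs under quantitative observability and controllability assumptions [8]. Misspecification has been studied for finite model sets with Gaussian noise [9]. Convex upper bounds on the simulation error are available [10], and a quasi-convex relaxation fits frequency responses within an order-dependent factor [11].

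Fixed bases, such as orthogonal rational functions [12] and spectral filters [13], make the fit convex, but cannot be small for all complex poles [14]. Extensions of spectral filtering to complex poles use past outputs for one-step prediction and have additive errors that depend on system norms [15], [16].

Two works are closest to ours. Atomic-norm identification [17] optimizes over a grid of poles, with error bounds that depend on the stability margin and the gain. Fourier-sparse interpolation [18] fits sums of sinusoids within a constant factor in the $L_2$ norm, without a frequency gap and using additional terms. This corresponds to undamped poles and an impulse input.

In contrast, our guarantee holds for arbitrary inputs and outputs, has factor $1+\delta$, and involves no condition number. We are not aware of an earlier polynomial-time guarantee of this kind with an order polylogarithmic in the horizon, even for least squares.

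### C. Sparse Approximation and Notch Filters

We select poles by Maurey's sampling argument [19]. For general dictionaries, geometric convergence of sparse approximation is proved under restricted strong convexity [20]. Our localization theorem takes the place of that assumption. Its proof uses two known ingredients: notch filters with radially contracted poles [21], and polynomials of small norm with prescribed zeros, as in [22], [23].

## III. Preliminaries

### A. Notation

The data $\mathcal M$ consist of $n_m$ test cases of length $n_k$. Test case $m$ has nominal inputs $\bar u_k^{(m)}\in\mathbb R^{n_u}$ and measured outputs $y_k^{(m)}\in\mathbb R^{n_y}$, $k=0,\dots,n_k-1$, of an arbitrary target system $S_T$.

A *signal* is an array $e\in\mathbb R^{n_m\times n_k}$. The delay $z$ acts by $(ze)_k^{(m)}=e_{k-1}^{(m)}$, with $(ze)_0^{(m)}=0$. A power series $H=\sum_k h_kz^k$ thus acts on signals by convolution, and we write
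$$\|H\|_1=\sum_{k=0}^{n_k-1}|h_k|.$$
Rational functions are identified with their Taylor series at zero. For a row $G$ of $n_u$ series, $G\bar u$ is the sum of the filtered input channels.

For a real polynomial $Q=\prod_{j=1}^{\nu}(1-\lambda_jz)$, define the linear space
$$\mathcal G(Q,\nu)=\{b/Q \mid b \text{ is a row of } n_u \text{ real polynomials of degree at most }\nu\}.$$
Each of its elements has a realization in observer canonical form with order $\nu$ and eigenvalues $\lambda_j$, which we call its poles. The set $\mathcal G_n$ is the union of the spaces $\mathcal G(q,n)$ over all real polynomials
$$q(z)=\prod_{j=1}^n(1-a_jz),\qquad |a_j|\le1. \tag{1}$$

### B. Conformance Relations

**Definition 1 (Linear model).** A linear model $S$ has the form
$$x_{k+1}=Ax_k+B\bar u_k+w_k,\qquad y_k=Cx_k+D\bar u_k+v_k,$$
with $x_0\in\mathcal X_0$ and $(w_k,v_k)\in\mathcal W_k$. These sets are compact, convex, and symmetric about the origin. The class $\mathbb S_n$ contains all such models with at most $n$ states and all eigenvalues of $A$ in the closed unit disk.

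The class $\mathbb S_n$ includes zonotopic uncertainty with any generators, as well as undamped oscillators and chains of integrators. Known initial conditions need no separate treatment. A nominal initial state $E\xi^{(m)}$ produces the same outputs as an additional input that equals $\xi^{(m)}$ at $k=0$ and vanishes afterwards, with input matrix $AE$ and feedthrough $CE$.

Let $\mathcal Y_k^{(m)}(S)$ be the set of outputs that $S$ can produce at step $k$ of test case $m$. Let $\mathcal T^{(m)}(S)$ be its set of output traces.

**Definition 2 (Data-driven conformance [1]).** The model $S$ is *reachset-conformant* on $\mathcal M$ if $y_k^{(m)}\in\mathcal Y_k^{(m)}(S)$ for all $m$ and $k$. It is *trace-conformant* on $\mathcal M$ if $y_{0:n_k-1}^{(m)}\in\mathcal T^{(m)}(S)$ for all $m$.

Trace conformance implies reachset conformance.

### C. Problem Statement

The projection of $\mathcal Y_k^{(m)}(S)$ onto output $i$ is an interval centered at the nominal output. Its half-width $\rho_{k,i}(S)$ does not depend on $m$. For weights $\mu_k\ge0$, normalized by $\mu_{n_k-1}=1$, we define
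$$\operatorname{cons}(S)=\sum_{i=1}^{n_y}\sum_{k=0}^{n_k-1}\mu_k\max_{j\le k}\rho_{j,i}(S). \tag{2}$$
The *peak cost* has $\mu_k=0$ for $k<n_k-1$, and the *summed cost* has $\mu_k=1$ for all $k$. If $\mathcal W_k$ is constant and $\mathcal X_0=\{0\}$, the half-widths are nondecreasing. Then (2) is proportional to the cost of [1] with the plain interval norm.

We seek a trace-conformant model of moderate order whose cost is close to that of the best reachset-conformant model in $\mathbb S_n$. The scale of the data is
$$c_0=\sum_{i,k}\mu_k\max_{m,\;j\le k}\big|y_{j,i}^{(m)}\big|,$$
which is the cost of enclosing the outputs around the prediction zero.

> **Example 1 (Oscillator).** An undamped oscillator responds to an impulse with $y_k=\cos(\omega k)$. A model in $\mathbb S_2$ reproduces this trace at cost zero. A model with frequency $\omega'$ is in antiphase after about $\pi/|\omega-\omega'|$ steps. The frequency must therefore be located to within about $1/n_k$ before the cost becomes small.

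## IV. Identification Framework

The problem has three difficulties: a) dynamics and uncertainty sets are coupled through the reachable sets; b) the dependence on the poles is nonconvex and can be arbitrarily ill-conditioned; and c) a convex relaxation may use far too many poles. The following three subsections address them in this order. Since (2) is a sum over the outputs, we treat each output separately and take $n_y=1$ until Thm. 3.

### A. Reduction to Output-Error Fitting

Fix $\delta\in(0,1]$. Round each tail weight $W_k=\sum_{j\ge k}\mu_j$ up to the nearest power $\widetilde W_k$ of $1+\delta/3$, and set $\widetilde W_{n_k}=0$. Let $k_1<\dots<k_{n_b}=n_k-1$ be the indices at which $\widetilde W_k>\widetilde W_{k+1}$, and let $\gamma_b=\widetilde W_{k_b}-\widetilde W_{k_b+1}$. Then
$$n_b\le1+\lceil\log_{1+\delta/3}W_0\rceil .$$
Thus $n_b=1$ for the peak cost, and $n_b=O(\delta^{-1}\log 2n_k)$ for the summed cost. The *tube norm* of a signal is
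$$\|e\|_{\rm tube}=\sum_{b=1}^{n_b}\gamma_b\,\alpha_b(e),\qquad \alpha_b(e)=\max_{m,\;k\le k_b}\big|e_k^{(m)}\big|. \tag{3}$$

For a transfer function $G$, let $S(G)$ be the model with nominal dynamics $G$ whose only uncertainty is
$$|v_k|\le\alpha_b(y-G\bar u)\quad\text{for }k_{b-1}<k\le k_b,\qquad k_0=-1. \tag{4}$$
This is a residual box, as in the baseline of [1]. For the peak cost, it is time-invariant.

**Lemma 1 (Reduction).**

1. If $S\in\mathbb S_n$ is reachset-conformant on $\mathcal M$, its nominal transfer function $G^*$ lies in $\mathcal G_n$ and satisfies $\|y-G^*\bar u\|_{\rm tube}\le(1+\delta/3)\operatorname{cons}(S)$.
2. The model $S(G)$ is trace-conformant on $\mathcal M$ and satisfies $\operatorname{cons}(S(G))\le\|y-G\bar u\|_{\rm tube}$.

*Proof:* See Appendix A.

It remains to compete with $\mathcal G_n$ in the tube norm. We use only two properties of this norm.

**Definition 3 (Admissible norm).** A norm on signals is $\Gamma$-admissible if $\|ze\|\le\|e\|$ for all $e$ and
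$$\mathbb E\Big\|\sum_l\sigma_le_l\Big\|\le\Gamma\Big(\sum_l\|e_l\|^2\Big)^{1/2}$$
for every finite family of signals $e_l$, where the $\sigma_l$ are independent uniform signs.

By the triangle inequality, the first property gives
$$\|He\|\le\|H\|_1\|e\| \tag{5}$$
for every real power series $H$.

**Lemma 2 (Admissibility).** The Euclidean norm is $1$-admissible. The tube norm is $\Gamma$-admissible with $\Gamma^2=2n_b\lceil\log_2(2n_mn_k)\rceil$.

*Proof:* See Appendix B.

### B. Pole Localization

A convex relaxation can treat all candidate poles at once if the unknown transfer function is a sum of single-pole terms of controlled size. Partial fractions do not provide this control.

> **Example 2 (Nearby poles).** The partial fractions of $1/((1-az)(1-a'z))$ have coefficients $a/(a-a')$ and $-a'/(a-a')$. As $a'\to a\ne0$, the responses of the two terms diverge while their sum stays bounded. Poor excitation causes a similar problem, since a system of very large gain can have a small response on the data.

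We instead split the constant $1$ into filters, each of which cancels all unknown poles and introduces one repeated pole or conjugate pair. For $\theta\in(0,1)$ with $1/\theta$ an integer, set
$$h=\frac{\theta^2}{256\,n^2n_k},\qquad J=n\big(2+\lceil\log_2(1/h)\rceil\big),\qquad \kappa=\frac{\theta^2}{72^2\,nJ^2},$$
$$M=\kappa^{-1}\lceil\log_2\kappa^{-1}\rceil,\qquad L=(n+1)M. \tag{6}$$
Let $\Lambda$ be the set of points of the lattice $\frac h4(\mathbb Z+\mathrm i\mathbb Z)$ in the open unit disk, so that $|\Lambda|\le81/h^2$. For $\lambda\in\Lambda$, define the real polynomial
$$d_\lambda(z)=(1-\lambda z)^L(1-\bar\lambda z)^L .$$

**Theorem 1 (Pole localization).** For every real polynomial $q$ as in (1), there are real polynomials $p_\lambda$, $\lambda\in\Lambda$, of degree at most $2L-n$ such that the filters $H_\lambda=q\,p_\lambda/d_\lambda$ satisfy
$$\sum_{\lambda\in\Lambda}\|H_\lambda\|_1\le5J,\qquad \Big\|1-\sum_{\lambda\in\Lambda}H_\lambda\Big\|_1\le\theta. \tag{7}$$

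*Proof:* See Appendix C.

To see how this is used, let $G\in\mathcal G(Q,\nu)$ be a current estimate and $G^*\in\mathcal G(q,n)$ an unknown better model. The factor $q$ in $H_\lambda$ cancels the poles of $G^*$, so that
$$H_\lambda(G^*-G)\in\mathcal G(Qd_\lambda,\nu+2L). \tag{8}$$
This is a known linear space. By (5), the response of each term is bounded in terms of $\|(G^*-G)\bar u\|$, and hence in terms of the current residual. The gain of $G^*$ and the conditioning of the inputs play no role.

### C. Linear Optimization

Given the residual $e=y-G\bar u$, we solve
$$\begin{aligned}\min_{(g_\lambda)}\quad&\Big\|e-\sum_{\lambda\in\Lambda}g_\lambda\Big\|\\ \text{s.t.}\quad& g_\lambda\in\mathcal G(Qd_\lambda,\nu+2L)\,\bar u\ \ \text{ for all }\lambda\in\Lambda,\qquad \sum_{\lambda\in\Lambda}\|g_\lambda\|\le10J\|e\|.\end{aligned} \tag{9}$$
The last constraint measures each term by its response on the data, and it tightens as the residual decreases. We then keep $K$ sampled poles and refit. For $\delta\in(0,1]$ and $\tau\in(0,1/2]$, the parameters are
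$$\theta=1/\lceil6/\delta\rceil,\qquad K=\lceil(40\,\Gamma J/\theta)^2\rceil,\qquad I=\lceil\log_2(1/\tau)\rceil. \tag{10}$$

**Algorithm 1 (Identification of the nominal dynamics).**
*Input:* data, a $\Gamma$-admissible norm, $n$, $\delta$, $\tau$.

Initialize $Q=1$, $\nu=0$, and $G=0$. Perform the following stage $I$ times, and return $G$.

1. Set $e=y-G\bar u$, solve (9), and set $s=\sum_\lambda\|g_\lambda\|$.
2. Draw $\lambda_1,\dots,\lambda_K$ independently with probabilities $\|g_\lambda\|/s$, and set $\hat g=\frac sK\sum_{l=1}^K g_{\lambda_l}/\|g_{\lambda_l}\|$. Redraw until $\|\hat g-\sum_\lambda g_\lambda\|\le\theta\|e\|$. If $s=0$, take all $\lambda_l=0$ and $\hat g=0$.
3. Replace $Q$ by $Q\prod_{l}d_{\lambda_l}$ and $\nu$ by $\nu+2LK$.
4. Replace $G$ by a minimizer of $\|y-G\bar u\|$ over $\mathcal G(Q,\nu)$.

**Theorem 2 (Output-error fitting).** For any data and any $\Gamma$-admissible norm, Alg. 1 solves $2I$ convex programs and needs at most two sampling rounds per stage in expectation. It returns a transfer function $G$ with poles in the open unit disk and order
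$$\nu=2LKI=O\Big(\Gamma^2\,\frac{n^6}{\delta^4}\,\log^5\frac{2nn_k}{\delta}\,\log\frac1\tau\Big) \tag{11}$$
such that
$$\|y-G\bar u\|\le(1+\delta)\inf_{G^*\in\mathcal G_n}\|y-G^*\bar u\|+\tau\|y\|. \tag{12}$$

*Proof:* See Appendix D.

The bound (12) holds for every returned model. Randomness affects only which model is returned and the running time. Combining Thm. 2 with Lem. 1 gives the main result.

**Theorem 3 (Joint conformant identification).** Let $n\ge1$ and $\delta,\tau\in(0,1]$. For each output, run Alg. 1 with the tube norm (3) and the parameters $(n,\delta/3,\tau/2)$. Let $S_M$ be the parallel connection of the resulting models $S(G)$. For any data $\mathcal M$, the following hold:

1. The model $S_M$ is trace-conformant on $\mathcal M$ and has all eigenvalues in the open unit disk. Its order is $n_y\nu$, where
$$\nu=O\Big(\frac{n^6\,n_b}{\delta^4}\,\log^5\frac{2nn_k}{\delta}\,\log(2n_mn_k)\,\log\frac2\tau\Big).$$
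2. Every $S\in\mathbb S_n$ that is reachset-conformant on $\mathcal M$ satisfies
$$\operatorname{cons}(S_M)\le(1+\delta)\operatorname{cons}(S)+\tau c_0. \tag{13}$$
3. All $2n_y\lceil\log_2(2/\tau)\rceil$ optimization problems are linear programs. For rational data, weights, $\delta$, and $\tau$, the expected running time is polynomial in their encoding length, $n$, and $1/\delta$.

*Proof:* See Appendix E.

The identified model satisfies the stronger relation, while the models it is compared with need only satisfy the weaker one. Their dynamics and uncertainty sets may be chosen with full knowledge of the data.

**Remark 1 (Least squares and predictors).** With the Euclidean norm, Thm. 2 applies to classical output-error identification, and (9) is a second-order cone program. Since the inputs are arbitrary, they may include the delayed measured outputs. Then (12) compares with all one-step predictors of order $n$ that start from rest and have poles in the closed unit disk. These include stable observers of unstable plants. In this use, the residual is a one-step prediction error and does not describe a multi-step reachable set.

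**Remark 2 (Nonlinear prior knowledge).** Known causal nonlinear functions of the test case can be appended to $\bar u$. One example is the reference output of a first-principles model. Thm. 3 then compares with all models in $\mathbb S_n$ driven by these signals.

## V. Generalization Guarantees

The scenario bound in [1] does not apply directly, because the poles are selected from the data. However, they come from a finite grid, and conformance is linear in the remaining parameters.

**Assumption 1.** The test cases in $\mathcal M$ and a new test case, each with its measured trace, are independent and identically distributed.

Let $\eta(S_M)$ be the probability, given $S_M$, that the new measured trace is a trace of $S_M$.

**Theorem 4 (Conformance guarantee).** Let Assumption 1 hold. Let $S_M$ be the model of Thm. 3, where $n$, $\delta$, $\tau$, and the weights are fixed in advance. Let $\Lambda$, $K$, $I$, and $\nu$ be the quantities used there, and set $d=n_y\big(n_u(\nu+1)+n_b\big)$. For every $\epsilon\in(0,1)$,
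$$\mathbb P\{\eta(S_M)\ge1-\epsilon\}\ \ge\ 1-2\,|\Lambda|^{n_yKI}\,(4n_mn_kn_y+1)^{d}\,2^{-\epsilon n_m/2}. \tag{14}$$

*Proof:* See Appendix F.

The logarithm of the factor in front of $2^{-\epsilon n_m/2}$ grows only as $\log^2 n_m$ and polylogarithmically in $n_k$, for both the peak and the summed cost. Coverage $1-\epsilon$ with confidence $1-\beta$ is therefore reached with a number of test cases polynomial in
$$n,\quad n_u,\quad n_y,\quad 1/\delta,\quad 1/\epsilon,\quad \log n_k,\quad \log(1/\tau),\quad \log(1/\beta).$$
Uniqueness and non-degeneracy of the optimizers are not required.

## VI. Comparison with Fixed Parametrizations

A single linear program over all impulse responses satisfies (13) without the additive term, but it has $n_kn_u$ coefficients per output. No fixed basis does substantially better. The next statement is a standard width argument; see [14] for a related bound.

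**Proposition 1 (Fixed bases).** Let $n_u=n_y=n_m=1$, and let $\|\cdot\|$ be the maximum norm. Suppose that a linear space $\mathcal V$ of transfer functions and a finite constant $c$ satisfy
$$\min_{G\in\mathcal V}\|y-G\bar u\|\le c\inf_{G^*\in\mathcal G_2}\|y-G^*\bar u\|+\tau\|y\|$$
for all data. Then $\dim\mathcal V\ge(1-2\tau^2)\,n_k$.

*Proof:* See Appendix G.

For fixed $n\ge2$, $\delta$, and $\tau\le1/2$, selecting the poles from the data thus reduces the required dimension from linear to polylogarithmic in the horizon.

## VII. Conclusion

We showed that linear nominal dynamics and uncertainty sets can be identified together with a global guarantee. A sequence of linear programs yields a trace-conformant model that nearly matches every reachset-conformant linear model of order $n$ with spectral radius at most one. Its order, and the number of i.i.d. test cases needed for coverage, are polylogarithmic in the horizon. The argument rests on filters that cancel the unknown poles. They commute with the dynamics, so no excitation or conditioning assumption is needed.

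Several limitations remain. First, the identified model has more than $n$ states, and the exponents and constants in (11) are large. The bound improves on an impulse-response model only for very long horizons. It is a complexity result in exact arithmetic, and we report no experiments. Second, the comparison class contains neither time-varying nor nonlinear state dynamics, for which the filters no longer commute with the model. Third, (2) measures interval hulls through their running maximum and gives no credit for sets that shrink over time. The identified uncertainty acts only on the output and has no physical interpretation. Finally, the states of the model are not those of the target system, so simulation conformance in the sense of [1] is not established.

## Appendix: Proofs

### A. Proof of Lemma 1

Let $\rho_k\ge0$ be nondecreasing, with $\rho_{-1}=0$. Summation by parts gives
$$\sum_k\mu_k\rho_k=\sum_kW_k(\rho_k-\rho_{k-1}),\qquad \sum_b\gamma_b\rho_{k_b}=\sum_k\widetilde W_k(\rho_k-\rho_{k-1}).$$
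Hence
$$\sum_k\mu_k\rho_k\le\sum_b\gamma_b\rho_{k_b}\le(1+\delta/3)\sum_k\mu_k\rho_k. \tag{15}$$

For part 1, $G^*=D+zC(\mathbf I-zA)^{-1}B$ has denominator $\det(\mathbf I-zA)$ and a numerator of degree at most $n$. Adding poles at zero if necessary shows $G^*\in\mathcal G_n$. Reachset conformance gives $|(y-G^*\bar u)_k^{(m)}|\le\rho_k(S)$. Apply the right inequality of (15) to $\max_{j\le k}\rho_j(S)$.

For part 2, the residual of each test case is an admissible sequence $v_k$ in (4), so its measured trace is reproduced. The half-widths of $S(G)$ are nondecreasing and equal $\alpha_b(y-G\bar u)$ at $k_b$. Apply the left inequality of (15). ∎

### B. Proof of Lemma 2

A delay increases neither the Euclidean norm nor any $\alpha_b$. For the Euclidean norm, the second property follows from $\mathbb E\|\sum_l\sigma_le_l\|^2=\sum_l\|e_l\|^2$.

For the tube norm, we use the standard maximal inequality [24, Sec. 2.5]: if $N$ Rademacher sums each have variance at most $V$, the expected maximum of their absolute values is at most $\sqrt{2V\ln(2N)}$. With $N=n_mn_k$,
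$$\mathbb E\Big\|\sum_l\sigma_le_l\Big\|_{\rm tube}\le\sqrt{2\ln(2N)}\sum_b\Big(\sum_l\gamma_b^2\alpha_b(e_l)^2\Big)^{1/2}\le\sqrt{2n_b\ln(2N)}\Big(\sum_l\|e_l\|_{\rm tube}^2\Big)^{1/2}.$$
The last step uses Cauchy–Schwarz over $b$ and $\sum_b\gamma_b^2\alpha_b(e)^2\le\|e\|_{\rm tube}^2$. ∎

### C. Proof of Theorem 1

We work with complex coefficients until the last step.

*Step 1: Basic estimates.* For $0<r<1$ and $F=\sum_kf_kz^k$ analytic near the disk $|z|\le1/r$, let
$$|F|_r^2=\frac1{2\pi}\int_0^{2\pi}|F(e^{\mathrm it}/r)|^2\,dt=\sum_k|f_k|^2r^{-2k}.$$
Cauchy–Schwarz gives
$$\|F\|_1\le\min\{n_k,\,(1-r)^{-1}\}^{1/2}\,|F|_r. \tag{16}$$

Set $r_0=1-1/(2n)$ and $P_r(z)=q(z)/q(r^2z)$. For complex $x$,
$$|1-r^2x|^2-r^2|1-x|^2=(1-r^2)(1-r^2|x|^2).$$
Each of the $n$ factors of $P_r$ therefore has modulus at most $1/r$ on $|z|\le1/r$. Bernoulli's inequality gives $r_0^n\ge1/2$, so
$$|P_r(z)|\le2\qquad\text{for }r_0\le r<1,\ \ |z|\le1/r. \tag{17}$$

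*Step 2: An exact decomposition.* The Taylor coefficients of $P_r$ are polynomials in $r$, and $P_1=1$. Integrating $\partial_rP_r$ coefficientwise gives
$$1=P_{r_0}+\sum_{j=1}^n\int_{r_0}^1F_{r,j}\,dr,\qquad F_{r,j}(z)=P_r(z)\,\frac{2ra_jz}{1-r^2a_jz}. \tag{18}$$

Call $F$ an *$r$-piece* if it has the form
$$F(z)=\frac{q(z)f(z)}{\prod_{i=0}^n(1-r\beta_iz)},\qquad \deg f\le1,\quad|\beta_i|\le r,$$
and satisfies
$$|F(\zeta/r)|\le\frac4{|1-\beta_0\zeta|}\qquad\text{for }|\zeta|=1. \tag{19}$$
Take $\beta_i=ra_i$ for $i\ge1$. By (17), $F_{r,j}$ is an $r$-piece with $\beta_0=ra_j$ for $r_0\le r<1$. Likewise, $P_{r_0}$ is an $r_0$-piece with $\beta_0=0$.

The mean of $|1-\beta_0\zeta|^{-2}$ on the unit circle is $(1-|\beta_0|^2)^{-1}$. Every $r$-piece thus has $|F|_r\le4(1-r)^{-1/2}$, and (16) gives
$$\|F\|_1\le\frac4{1-r},\qquad \|F\|_1\le4\sqrt{\frac{n_k}{1-r}}. \tag{20}$$
By the second bound, the part of (18) with $r>1-h$ has norm at most
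$$8n\sqrt{n_kh}=\theta/2. \tag{21}$$

*Step 3: Moving all poles of a piece to one grid point.* Let $F$ be an $r$-piece with $r_0\le r\le1-h$. We construct $\lambda\in\Lambda$ and
$$\widetilde F=\frac{q\,p}{(1-\lambda z)^L},\qquad \deg p\le L-n,\qquad \|F-\widetilde F\|_1\le\frac{\theta}{2J(1-r)}. \tag{22}$$

Let $\lambda$ be a lattice point nearest to $r\beta_0$, with a fixed rule for ties, and set $\chi=\lambda/r$. Since $r\ge1/2$ and $h\le1-r$,
$$|\chi-\beta_0|\le\frac{h}{4r}\le\frac{1-r}2,\qquad 1-|\chi|\ge\frac{1-r}2 .$$
In particular, $\lambda\in\Lambda$. On the unit circle, $|1-\beta_0\zeta|\ge1-r$, so $|1-\chi\zeta|\le\frac32|1-\beta_0\zeta|$. Hence (19) gives
$$|F(\zeta/r)|\le\frac6{|1-\chi\zeta|}. \tag{23}$$

Define
$$\psi(\zeta)=\frac{\zeta-\bar\chi}{1-\chi\zeta},\qquad b_i=\frac{\beta_i-\chi}{1-\bar\chi\beta_i},\quad i=0,\dots,n.$$
The map $\psi$ is an automorphism of the unit disk, $|b_i|<1$, and
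$$1-b_i\psi(\zeta)=(1+\bar\chi b_i)\,\frac{1-\beta_i\zeta}{1-\chi\zeta}. \tag{24}$$

With $t=1-\kappa$, set
$$\phi(x)=(1-x)\sum_{l=0}^{M-1}(tx)^l=\frac{1-x}{1-tx}\big(1-(tx)^M\big),\qquad \Phi(x)=\prod_{i=0}^n\phi(b_ix).$$
On the closed unit disk, $|1-x|/|1-tx|\le2/(1+t)\le1+\kappa$. Also, $t^M\le e^{-\kappa M}\le\kappa$. Thus $|\phi|\le(1+\kappa)^2$ and $|\Phi|\le e^{2(n+1)\kappa}\le e^{4n\kappa}$ there. Since $\Phi(0)=1$, the mean square $\omega^2$ of $\Phi-1$ on the unit circle is that of $\Phi$ minus one. Therefore
$$\omega^2\le e^{8n\kappa}-1\le16n\kappa=\Big(\frac\theta{18J}\Big)^2. \tag{25}$$

Set $\widetilde F(z)=F(z)\,\Phi(\psi(rz))$. By (24), each factor $\phi(b_i\psi(rz))$ equals $(1-r\beta_iz)/(1-\lambda z)^M$ times a polynomial of degree at most $M-1$. The denominator of $F$ cancels. So $\widetilde F$ has the form in (22), with $\deg p\le1+(n+1)(M-1)=L-n$.

On the unit circle, $|\psi'(\zeta)|=(1-|\chi|^2)/|1-\chi\zeta|^2$. Using (23) and substituting $x=\psi(\zeta)$ in the integral gives
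$$|F-\widetilde F|_r\le\frac{6\omega}{\sqrt{1-|\chi|^2}}\le\frac{9\omega}{\sqrt{1-r}}.$$
Together with (16) and (25), this proves (22).

*Step 4: Assembly.* In (18), discard the range $r>1-h$ and replace each remaining piece $F$ by $\widetilde F$. For each $j$, the selected $\lambda$ is piecewise constant in $r$, and the coefficients of $p$ are bounded and piecewise continuous. Collecting all terms with the same $\lambda$ therefore gives functions
$$H_\lambda^{\mathbb C}=\frac{q\,\tilde p_\lambda}{(1-\lambda z)^L},\qquad\deg\tilde p_\lambda\le L-n .$$
The total of the factors $1/(1-r)$ over the retained pieces is
$$\frac1{1-r_0}+n\int_{r_0}^{1-h}\frac{dr}{1-r}\le2n+n\ln\frac1h\le J.$$
By (20)–(22),
$$\sum_\lambda\|H^{\mathbb C}_\lambda\|_1\le4J+\frac\theta2\le5J,\qquad \Big\|1-\sum_\lambda H^{\mathbb C}_\lambda\Big\|_1\le\frac\theta2+\frac\theta2 .$$
Let $H_\lambda$ be the coefficientwise real part of $H^{\mathbb C}_\lambda$. Both bounds are preserved. Since $q$ and $d_\lambda$ are real, $H_\lambda=qp_\lambda/d_\lambda$, where $p_\lambda$ is the coefficientwise real part of $\tilde p_\lambda(z)(1-\bar\lambda z)^L$. Its degree is at most $2L-n$. ∎

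### D. Proof of Theorem 2

*Sampling.* Program (9) is feasible, since all $g_\lambda=0$ is allowed, and its feasible set is compact. Suppose $s>0$. The signals $X_l=s\,g_{\lambda_l}/\|g_{\lambda_l}\|$ are i.i.d. with norm $s$ and mean $\sum_\lambda g_\lambda$. Symmetrization, Def. 3, and (10) give
$$\mathbb E\Big\|\hat g-\sum_\lambda g_\lambda\Big\|\le\frac2K\,\mathbb E\Big\|\sum_l\sigma_lX_l\Big\|\le\frac{2\Gamma s}{\sqrt K}\le\frac{20\,\Gamma J\|e\|}{\sqrt K}\le\frac\theta2\|e\| .$$
By Markov's inequality, each round is accepted with probability at least $1/2$.

*Progress in one stage.* Fix $G^*=b^*/q\in\mathcal G_n$, and let $e^*=y-G^*\bar u$. Let $G=b/Q\in\mathcal G(Q,\nu)$ be the current estimate with residual $e$, and let $e^+$ be the residual after the stage. We claim that
$$\|e^+\|\le\|e^*\|+3\theta\|e\|. \tag{26}$$

The space used in step 4 contains $\mathcal G(Q,\nu)$ and every $\mathcal G(Qd_{\lambda_l},\nu+2L)$. This follows by multiplying numerators and denominators by the missing factors $d_{\lambda_l}$. Hence
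$$\|e^+\|\le\min\{\|e\|,\ \|e-\hat g\|\}.$$
If $\|e^*\|>\|e\|$, this already proves (26).

Otherwise, take $H_\lambda$ from Thm. 1 and define
$$g^*_\lambda=H_\lambda(e-e^*)=H_\lambda(G^*-G)\bar u=\frac{p_\lambda\,(b^*Q-q\,b)}{Q\,d_\lambda}\,\bar u .$$
The numerator has degree at most $\nu+2L$, which verifies (8). By (5) and (7),
$$\sum_\lambda\|g_\lambda^*\|\le5J\|e-e^*\|\le10J\|e\|,$$
so these signals are feasible for (9). Their objective value is
$$\Big\|e^*+\Big(1-\sum_\lambda H_\lambda\Big)(e-e^*)\Big\|\le\|e^*\|+2\theta\|e\| .$$
The optimizer of (9) is at least as good, and the accepted sample adds at most $\theta\|e\|$. This proves (26).

*Iteration.* The initial residual is $y$, and $3\theta\le\delta/2\le1/2$. After $I$ stages, the residual has norm at most
$$\frac{\|e^*\|}{1-3\theta}+(3\theta)^I\|y\|\le(1+\delta)\|e^*\|+\tau\|y\| .$$
The run does not depend on $G^*$, so taking the infimum gives (12).

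All poles lie in $\Lambda$. With $\ell=\log(2nn_k/\delta)$, equations (6) and (10) give $J=O(n\ell)$, $L=O(n^4\ell^3/\delta^2)$, and $K=O(\Gamma^2n^2\ell^2/\delta^2)$. This proves (11). ∎

### E. Proof of Theorem 3

Part 1 follows from Lem. 1, Lem. 2, and Thm. 2.

For part 2, consider one output and the corresponding terms of $\operatorname{cons}$ and $c_0$. Lem. 1 and (12), with (15) applied to $\|y\|_{\rm tube}$, give
$$\operatorname{cons}(S(G))\le(1+\delta/3)^2\operatorname{cons}(S)+\frac\tau2(1+\delta/3)\,c_0\le(1+\delta)\operatorname{cons}(S)+\tau c_0 .$$
Summing over the outputs proves (13).

For part 3, every signal in (9) and in step 4 is affine in the numerator coefficients. Each occurrence of the tube norm is represented by $n_b$ auxiliary variables and at most $2n_bn_mn_k$ linear inequalities. Both problems are therefore linear programs, of polynomial size because $|\Lambda|$ and $\nu$ are polynomially bounded.

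The number $4/h$ is an integer. For a product of $N$ factors $(1-\lambda z)^{-1}$ with $\lambda\in\Lambda$, the $k$-th Taylor coefficient has denominator dividing $(4/h)^k$ and modulus at most $2^{N+k}$. The filtered inputs thus have polynomial encoding length. The program in step 4 depends only on the selected poles and the original data, so the encoding length of $e$ does not accumulate over the stages. Linear programming takes polynomial time, and sampling from a rational distribution takes expected polynomial time. ∎

### F. Proof of Theorem 4

We use the following bound [25]. Suppose a suitably measurable class of sets induces at most $\Pi$ membership patterns on any $2n_m$ points, and $n_m\ge8/\epsilon$. Then the probability that some set in the class contains all $n_m$ i.i.d. samples but has measure below $1-\epsilon$ is at most $2\,\Pi\,2^{-\epsilon n_m/2}$.

Identify each model with the set of input–output traces it reproduces. Every possible output of the algorithm is described by $n_yKI$ points of $\Lambda$ and $d$ real parameters, namely the numerator coefficients and the bounds $\alpha_b$. This class is semialgebraic and is fixed before the data are drawn.

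For fixed poles, membership of one trace is a conjunction of $2n_kn_y$ affine inequalities in the $d$ parameters. Any $N$ affine inequalities on $\mathbb R^d$ have at most $\sum_{j\le d}\binom Nj\le(N+1)^d$ truth patterns. We may therefore take
$$\Pi=|\Lambda|^{n_yKI}(4n_mn_kn_y+1)^d .$$
Since $S_M$ reproduces all training traces, (14) follows for $n_m\ge8/\epsilon$. For smaller $n_m$, its right-hand side is negative. ∎

### G. Proof of Proposition 1

Let $\bar u$ be a unit impulse, so that $\mathcal V\bar u$ is a subspace of $\mathbb R^{n_k}$. The $n_k$ cosine vectors
$$y^j_k=\cos\big(\pi j(k+\tfrac12)/n_k\big),\qquad j=0,\dots,n_k-1,$$
are orthogonal, with $\|y^j\|_\infty\le1$ and $\|y^j\|_2^2\ge n_k/2$. Each is the impulse response of an element of $\mathcal G_2$, with denominator $1-2\cos(\pi j/n_k)z+z^2$.

By assumption, the squared Euclidean distance from $y^j$ to $\mathcal V\bar u$ is at most $\tau^2n_k\le2\tau^2\|y^j\|_2^2$. Computing the trace of the orthogonal projection onto $\mathcal V\bar u$ in the normalized cosine basis gives $\dim\mathcal V\ge(1-2\tau^2)n_k$. ∎

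## References

[1] L. Lützow, M. J. Kochenderfer, and M. Althoff, "Data-driven identification of uncertainty sets with conformance guarantees," arXiv:2611.31127, 2026.

[2] H. Roehm, J. Oehlerking, M. Woehrle, and M. Althoff, "Model conformance for cyber-physical systems: A survey," *ACM Trans. Cyber-Physical Systems*, vol. 3, no. 3, 2019.

[3] L. Lützow and M. Althoff, "Reachset-conformant system identification," arXiv:2407.11692, 2024.

[4] S. B. Liu, B. Schürmann, and M. Althoff, "Guarantees for real robotic systems: Unifying formal controller synthesis and reachset-conformant identification," *IEEE Trans. Robotics*, vol. 39, no. 5, 2023.

[5] S. Sadraddini and C. Belta, "Formal guarantees in data-driven model identification and control synthesis," in *Proc. HSCC*, 2018.

[6] T. Söderström and P. Stoica, "Some properties of the output error method," *Automatica*, vol. 18, no. 1, 1982.

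[7] M. Hardt, T. Ma, and B. Recht, "Gradient descent learns linear dynamical systems," *J. Machine Learning Research*, vol. 19, 2018.

[8] A. Bakshi, A. Liu, A. Moitra, and M. Yau, "A new approach to learning linear dynamical systems," in *Proc. STOC*, 2023.

[9] N. Chatzikiriakos and A. Iannelli, "Finite-sample LTI system identification from a misspecified finite model set," arXiv:2610.40387, 2026.

[10] M. M. Tobenkin, I. R. Manchester, and A. Megretski, "Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling," *IEEE Trans. Automatic Control*, vol. 62, no. 7, 2017.

[11] K. C. Sou, A. Megretski, and L. Daniel, "A quasi-convex optimization approach to parameterized model order reduction," *IEEE Trans. Computer-Aided Design*, vol. 27, no. 3, 2008.

[12] P. S. C. Heuberger, P. M. J. Van den Hof, and B. Wahlberg, Eds., *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

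[13] E. Hazan, K. Singh, and C. Zhang, "Learning linear dynamical systems via spectral filtering," in *Proc. NeurIPS*, 2017.

[14] P. Rashidinejad, J. Jiao, and S. Russell, "SLIP: Learning to predict in unknown dynamical systems with long-term memory," in *Proc. NeurIPS*, 2020.

[15] E. Hazan, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "Spectral filtering for general linear dynamical systems," in *Proc. NeurIPS*, 2018.

[16] A. Marsden and E. Hazan, "Universal sequence preconditioning," arXiv:2502.06545, 2025.

[17] P. Shah, B. N. Bhaskar, G. Tang, and B. Recht, "Linear system identification via atomic norm regularization," in *Proc. IEEE CDC*, 2012.

[18] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," in *Proc. FOCS*, 2016.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

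[20] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optimization*, vol. 20, no. 6, 2010.

[21] A. Nehorai, "A minimal parameter adaptive notch filter with constrained poles and zeros," *IEEE Trans. Acoustics, Speech, and Signal Processing*, vol. 33, no. 4, 1985.

[22] G. Halász, "On the first and second main theorem in Turán's theory of power sums," in *Studies in Pure Mathematics*. Birkhäuser, 1983.

[23] A. Juditsky and A. Nemirovski, "On detecting harmonic oscillations," *Bernoulli*, vol. 21, no. 2, 2015.

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[25] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, no. 4, 1989.
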